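# MINIMAX LIMITS OF DIRECT PREFERENCE OPTIMIZATION ON PER-PROMPT RÉNYI TRUST REGIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tail-Aware DPO is motivated by a Rényi trust region imposed at every prompt, but its statistical guarantees concern a penalty with one known coefficient. We show that these guarantees cannot be extended to the trust region itself. With a bounded number of Bradley–Terry labels per sampled prompt, no estimator is uniformly consistent, even with three responses and two candidate policies, one of them optimal. We then determine the minimax optimality gap up to constant factors in the exponent. For bounded rewards, a realizable class of $M$ feasible policies, $n$ sampled prompts and at most $k$ labels for each, the gap is

$$\exp\Big(-\Theta\Big(\min\Big\{k^2\log(ek),\ \sqrt{k\ell\log(e+\ell/k)},\ \ell\Big\}\Big)\Big),\qquad \ell=\log\Big(e+\frac{n}{\log M}\Big).$$

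This holds for every fixed order $\alpha>1$ and positive radius, and it needs no compatibility condition. For fixed $M$, a polynomial rate is therefore possible exactly when $k=\Omega(\log n)$. If the cap is removed, a constant expected number of labels per prompt suffices.

## 1 INTRODUCTION AND BACKGROUND

Direct preference methods fit a policy to comparison data without a separate reward model (Rafailov et al., 2023). They work because a penalized optimal policy with full support determines the reward up to a prompt-dependent shift, which cancels in every comparison.

Anonymous (2027), henceforth the TDPO paper, applies this principle to the Rényi divergence. Let $\rho_X$ be the prompt distribution, $\pi_0$ the reference policy, $\nu_\pi=\pi/\pi_0$ the density ratio, and $J(\pi)$ the expected true reward. The motivating problem, numbered (4) in that paper, is

$$\max_{\pi\in\Pi_\epsilon}J(\pi),\qquad \Pi_\epsilon=\big\{\pi: D_\alpha(\pi(\cdot\mid x)\,\|\,\pi_0(\cdot\mid x))\le\epsilon\ \text{ for every } x\big\},\tag{1}$$

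where $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$. The constraint gives every prompt its own rare-set guarantee.

The TDPO paper presents the logistic loss with score $\beta\nu_\pi^{\alpha-1}$ as exact when the constraint is active. Its theorems, however, concern the penalized objective $J(\pi)-\frac\beta\alpha\mathbb E_{\pi_0}\nu_\pi^\alpha$. Under realizability, bounded logits and a compatibility condition that excludes truncation, one label per prompt gives a regularized gap of order $n^{-1}$ for $\alpha\le2$ and $n^{-\alpha/[2(\alpha-1)]}$ for $\alpha>2$. This leaves a question:

> How well can the constrained problem (1) be solved from preferences and a realizable policy class?

Lagrangian duality does not reduce (1) to the penalized problem. Each prompt has its own multiplier $\beta(x)$, which depends on the unknown reward. The optimal policy thus determines the reward at best up to a prompt-dependent shift and scale, and the scale does not cancel.

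**Contributions.** Throughout, rewards are bounded and a finite class of feasible policies contains a solution of (1).

First, we prove that $k$ labels per prompt leave a worst-case gap of at least $\exp(-Ck^2\log(ek))$ at every sample size. This holds for adaptive queries and arbitrary feasible outputs, and even when the multipliers vary by at most a factor $1+\gamma$, for any fixed $\gamma>0$.

Second, we prove upper and lower bounds whose exponents match up to constant factors for all $(n,k,M)$. They reveal an intermediate regime in which the gap decays more slowly than every power of $n$.

Third, we show that an uncapped stopping rule restores polynomial rates at constant expected cost per prompt. With bounded density ratios and multipliers bounded below, it recovers the exponents of the TDPO paper.

## 2 RELATED WORK AND NOTIONS

**Regularized and constrained preference learning.** Huang et al. (2025), Zhao et al. (2026) and the TDPO paper analyze penalties with a known coefficient. Kallus (2025) treats a prompt-averaged divergence constraint under policy realizability. That constraint has a single multiplier, which is absorbed into an unknown link, and consistent learning from single comparisons is possible under identification conditions. KKT-DPO (2026) trains with per-prompt coefficients. Our lower bound covers every rule for choosing such coefficients from the policy class and the labels.

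**Repeated comparisons.** The closest question is that of Aiyer & Shao (2026), who ask how many repeated comparisons per context are needed to rank alternatives by an average of heterogeneous utilities. In our problem, one member of a known class is optimal at every prompt. This structure does not remove the need for repetition, but it makes the limiting error decay faster than exponentially in $k$.

**Incidental parameters.** The multipliers are incidental parameters in the sense of Neyman & Scott (1948). Bradley–Terry models with annotator-specific scales appear in Jin et al. (2020). Bonhomme (2012) eliminates incidental parameters by exact moment conditions, and Dhaene & Weidner (2023) by approximate ones. Our Lemma 5.1 is an explicit approximate condition with controlled magnitude. Chernozhukov et al. (2013) and Davezies et al. (2021) bound identified sets for average effects in logit panels by quantities exponentially small in the panel length. We know of no earlier minimax rate for (1).

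**Techniques.** We use moment-matching priors (Lepski et al., 1999), Assouad's method, selection by pairwise tests (Birgé, 1983), and inverse binomial sampling (DeGroot, 1959; van Opheusden et al., 2020). The scale $k^2\log k$ and the role of rational approximation also appear in the work of Coman & Poletsky (2010) on polynomials along exponential curves.

**Notation.** Prompt and response spaces are finite but arbitrarily large, and $\rho_X,\pi_0>0$. The constants $c,C>0$ may change between occurrences. Unless stated otherwise, they depend only on $\alpha>1$, $\epsilon>0$ and the reward bound $R>0$. We write $\sigma(t)=(1+e^{-t})^{-1}$, $\mathcal C=e^{(\alpha-1)\epsilon}$ and $\bar\alpha=\max\{\alpha,2\}$. At a fixed prompt, $\mathbb E_0$ is expectation under $\pi_0$.

## 3 FROM THE RÉNYI PENALTY TO THE RÉNYI CONSTRAINT

### 3.1 The multiplier depends on the prompt

Problem (1) separates over prompts. At one prompt, the feasible density ratios form the set
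$$\mathcal B=\{u\ge0:\ \mathbb E_0u=1,\ \mathbb E_0u^\alpha\le\mathcal C\}.$$
Call $u$ *optimal for* $r$ if it maximizes $\mathbb E_0[ur]$ over $\mathcal B$.

**Lemma 3.1** (Constrained optimizer)**.** *If $u$ is optimal for $r$, there are $\beta\ge0$ and $b\in\mathbb R$ such that*
$$r-b\le\beta u^{\alpha-1},\quad\text{with equality on }\{u>0\},\tag{2}$$
*and $\beta=0$ unless $\mathbb E_0u^\alpha=\mathcal C$. If also $v\in\mathcal B$ and $u,v\le K$, then*
$$\mathbb E_0[(u-v)r]\ge c_{\alpha,K}\,\beta\,\mathbb E_0|u-v|^{\bar\alpha}.\tag{3}$$

We write $\beta(x)$ for the multiplier at prompt $x$. Multiplying the reward at $x$ by a positive number rescales $\beta(x)$ and leaves the optimal policy unchanged. Realizability of that policy therefore does not determine $\beta(x)$.

### 3.2 Learning from at most $k$ labels per prompt

The learner knows $\rho_X$, $\pi_0$ and a policy class $\mathcal H$. In each of $n$ rounds it receives an independent prompt $X_i\sim\rho_X$ and requests at most $k$ labels, on response pairs that it may choose adaptively. A request on $(y,y')$ returns a fresh Bernoulli label with mean $\sigma(r_\star(X_i,y)-r_\star(X_i,y'))$. The learner then outputs any $\hat\pi\in\Pi_\epsilon$.

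Our upper bound needs only the following offline design. Its statistics $T_{u,v}$ are constructed in Lemma 5.2.

**Algorithm 1** *Selection by pairwise tests*

1. **Input:** $\pi_0$, $\mathcal H$, and integers $d\le m\le k/8$.
2. In round $i$, draw two independent pairs from $\pi_0(\cdot\mid X_i)^{\otimes2}$ and request $4m$ labels on each.
3. For $\pi,\pi'\in\mathcal H$, let $\widehat T(\pi,\pi')$ be the average over rounds of $T_{\nu_\pi(X_i,\cdot),\,\nu_{\pi'}(X_i,\cdot)}$.
4. Return $\hat\pi\in\arg\min_{\pi'\in\mathcal H}\max_{\pi\in\mathcal H}\widehat T(\pi,\pi')$.

## 4 THEORY: UPPER BOUNDS AND A MATCHING LOWER BOUND

**Assumption 4.1** (Finite realizable class)**.** The class $\mathcal H\subseteq\Pi_\epsilon$ has at most $M$ elements, where $M\ge2$, and contains a solution $\pi^\dagger$ of (1).

**Assumption 4.2** (Bounded reward)**.** $0\le r_\star\le R$.

Let $\mathrm{Gap}(\pi)=J(\pi^\dagger)-J(\pi)$, which is nonnegative on $\Pi_\epsilon$. Let $\mathfrak R(n,k,M)$ be the infimum over learners of the supremum of $\mathbb E\,\mathrm{Gap}(\hat\pi)$ over all environments satisfying both assumptions. Set
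$$\ell=\log\Big(e+\frac n{\log M}\Big),\qquad \Phi=\min\Big\{k^2\log(ek),\ \sqrt{k\ell\log(e+\ell/k)},\ \ell\Big\}.$$

**Theorem 4.3** (Upper bound with a cap)**.** *For all $n,k\ge1$ and $M\ge2$,*
$$\mathfrak R(n,k,M)\le Ce^{-c\Phi}.$$
*Algorithm 1 attains this bound once $\min\{k,\ell\}$ exceeds a constant. Otherwise any candidate attains it.*

**Theorem 4.4** (Upper bound without a cap)**.** *Suppose Assumptions 4.1 and 4.2 hold. Let $\delta\in(0,1)$ and $\iota=\log(2M/\delta)/n$. In each round, draw one pair from $\pi_0(\cdot\mid X_i)^{\otimes2}$ and request labels until both outcomes have appeared. This takes at most $1+2\cosh R$ labels per round in expectation.*

*(i) Some estimator satisfies $\mathrm{Gap}(\hat\pi)\le C\iota^{\min\{1/2,\,1-1/\alpha\}}$ with probability at least $1-\delta$.*

*(ii) Suppose also that $\nu_\pi\le K$ for all $\pi\in\mathcal H$ and $\beta(x)\ge\beta_->0$ for all $x$. Then some estimator satisfies, with probability at least $1-\delta$,*
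$$\mathrm{Gap}(\hat\pi)\le C_{K,\beta_-}\,\iota^{\min\{1,\ \alpha/[2(\alpha-1)]\}}.$$

The lower bound needs neither truncation nor poor coverage. For $\gamma\in(0,1]$, call an environment *$\gamma$-regular* if:

- it has three responses;
- every candidate makes the constraint active at every prompt;
- all candidate density ratios and all multipliers lie in $[c,C]$;
- $\max_x\beta(x)\le(1+\gamma)\min_x\beta(x)$.

In such an environment $r_\star=\beta(x)\nu_{\pi^\dagger}^{\alpha-1}+b(x)$ everywhere. This is the score model of the TDPO paper, except that $\beta$ varies slightly with $x$.

**Theorem 4.5** (Minimax lower bound)**.** *Fix $\gamma\in(0,1]$. For all $n,k\ge1$ and $M\ge2$, and every possibly randomized learner, some $\gamma$-regular environment satisfying Assumptions 4.1 and 4.2 has*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge e^{-C_\gamma\Phi}.$$
*Consequently, $e^{-C\Phi}\le\mathfrak R(n,k,M)\le Ce^{-c\Phi}$.*

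For fixed $M$, the minimax gap tends to zero with $n$ if and only if $k\to\infty$. It decays polynomially if and only if $k=\Omega(\log n)$. With unlimited prompts, reaching a small gap $\zeta$ takes $\Theta\big(\sqrt{\log(1/\zeta)/\log\log(1/\zeta)}\big)$ labels per prompt.

The prompt spaces in Theorem 4.5 grow with $n$. For losses of the DPO type, the obstruction already appears on a fixed prompt space.

**Corollary 4.6** (No exact direct loss)**.** *Consider any real-valued loss that depends only on $\pi(\cdot\mid x)$, $\pi_0(\cdot\mid x)$ and at most $k$ labeled pairs, chosen without other use of $x$. There is a $\gamma$-regular environment satisfying Assumptions 4.1 and 4.2, with two candidates and $(2k+1)^2$ prompts, in which some population minimizer over $\mathcal H$ has gap at least $\exp(-C_\gamma k^2\log(ek))$.*

Table 1: Rates for fixed class size. The first row is the regularized gap under the assumptions of the TDPO paper.

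| Problem | Labels per prompt | Gap |
|---|---|---|
| Penalty, known $\beta$ | $1$ | $n^{-\min\{1,\alpha/[2(\alpha-1)]\}}$ |
| Constraint | $k^3\log(ek)\le\log n$ | $\exp(-\Theta(k^2\log(ek)))$ |
| Constraint | $k\le\log n\le k^3\log(ek)$ | $\exp\big(-\Theta\big(\sqrt{k\log n\cdot\log(e+k^{-1}\log n)}\big)\big)$ |
| Constraint | $k\ge\log n$ | $n^{-\Theta(1)}$ |
| Constraint, as in Theorem 4.4(ii) | $O(1)$ on average | $O(n^{-\min\{1,\alpha/[2(\alpha-1)]\}})$ |

## 5 GEOMETRY OF THE UNKNOWN MULTIPLIER

### 5.1 Testing a ratio of logits

Let $s$ and $t$ be the reward differences of two pairs in the support of a candidate. By (2), the candidate predicts only a proportion $s=\theta t$. The odds $(z,w)=(e^t,e^s)$ should therefore lie on the curve $w=z^\theta$.

Up to a known denominator, the mean of a statistic of finitely many labels is a polynomial in $(z,w)$. For irrational $\theta$, no nonzero polynomial vanishes on the curve. The next lemma gives an approximate substitute, uniformly in $\theta$.

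**Lemma 5.1** (Proportionality statistic)**.** *There is an integer $d_0=d_0(R)\ge7$ with the following property. Let $d_0\le d\le m$ be integers and let $\eta=d^{-md/4}$. For each $\theta\in[-1,1]$, there is a statistic $U_\theta$ of $4m$ labels with mean $\sigma(s)$ and $4m$ labels with mean $\sigma(t)$, all independent, such that $|U_\theta|\le\eta^{-10d}$ and, for all $s,t\in[-R,R]$,*
$$\mathbb EU_\theta\ge|s-\theta t|-\eta,\qquad\text{and}\qquad\mathbb EU_\theta\le\eta\ \text{ if }s=\theta t.$$

Rényi tail control turns this into a comparison of two arbitrary feasible policies.

**Lemma 5.2** (Comparison statistic)**.** *Fix a prompt and take $d,m,\eta$ as in Lemma 5.1. For $u,v\in\mathcal B$, there are statistics $T_{u,v}=-T_{v,u}$ of one round of Algorithm 1 such that $|T_{u,v}|\le\eta^{-C_1d}$ and*
$$\mathbb ET_{u,v}\ge\mathbb E_0[(u-v)r]-C\eta$$
*whenever the true reward $r$ takes values in $[0,R]$ and $u$ is optimal for $r$.*

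Raising $d$ lowers the bias $\eta$ and raises the magnitude $\eta^{-C_1d}$. Balancing the two under the restriction $d\le m$ produces the three regimes.

### 5.2 Hiding a ratio of logits

Give three responses $y_0,y_1,y_2$ the rewards $\tau g_\theta$, where $g_\theta=(0,\theta,1)$. Let $P_{\theta,\tau}$ be the law of a table of $k$ labels on each of the three pairs. Let $P_{\theta,\Lambda}$ be its mixture over $\tau\sim\Lambda$. Set $\tau_0=\min\{R,1\}/2$ and $\varsigma=\gamma\tau_0/3$.

**Lemma 5.3** (Indistinguishable mixtures)**.** *There is $C_2=C_2(R,\gamma)\ge1$ with the following property. Let $m=2k+1$, let $1\le d\le m$ be an integer, and let $0<\theta\le1/(4d)$. Put*
$$\omega=\tfrac12(C_2d)^{-md},\qquad\theta'=(1+\omega)\theta.$$
*There are distributions $\Lambda,\Lambda'$ with the same $md$ support points in $[\tau_0,\tau_0+\varsigma]$ such that*
$$\mathrm{TV}(P_{\theta,\Lambda},P_{\theta',\Lambda'})\le e^{C_2k}\theta^d.$$
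*If $d=m$, the two mixtures are equal.*

### 5.3 The role of rare-set control

The upper bound relies on the Rényi geometry. For $k=\lceil\log n\rceil$ and $M=8nk$, Theorem 4.3 gives a polynomial rate, whereas a KL constraint allows at best a logarithmic one.

**Proposition 5.4** (KL trust regions)**.** *Replace $D_\alpha$ by $D_{\mathrm{KL}}$ in (1). If $M\ge8nk$ and $M$ exceeds a constant, the minimax gap is at least $c/\log M$.*

## 6 DISCUSSION

A Rényi penalty and a per-prompt Rényi constraint have optimizers of the same form but different statistical limits. Our results leave the penalized theorems of the TDPO paper intact. They show that no change of loss or estimator extends those theorems to (1) under policy realizability and single comparisons. Consistency requires either more labels on some prompts or further assumptions, such as a model for the multiplier.

Three limitations remain. The bounds on $\mathfrak R$ match only up to constant factors in the exponent. Algorithm 1 enumerates the class, and we make no claim about its practical performance. Finally, the lower bound allows the multiplier to vary irregularly across prompts, so it does not cover smooth multipliers.

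## REFERENCES

S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.

Anonymous. Tail-aware direct preference optimization. Under review at ICLR, 2027.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1983.

S. Bonhomme. Functional differencing. *Econometrica*, 2012.

V. Chernozhukov, I. Fernández-Val, J. Hahn, and W. Newey. Average and quantile effects in nonseparable panel models. *Econometrica*, 2013.

D. Coman and E. Poletsky. Polynomial estimates, exponential curves and Diophantine approximation. *Mathematical Research Letters*, 2010.

L. Davezies, X. D'Haultfœuille, and L. Laage. Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879, 2021.

M. DeGroot. Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics*, 1959.

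G. Dhaene and M. Weidner. Approximate functional differencing. arXiv:2301.13736, 2023.

A. Huang, W. Zhan, T. Xie, J. Lee, W. Sun, A. Krishnamurthy, and D. Foster. Correcting the mythos of KL-regularization. *ICLR*, 2025.

T. Jin, P. Xu, Q. Gu, and F. Farnoud. Rank aggregation via heterogeneous Thurstone preference models. *AAAI*, 2020.

N. Kallus. Semiparametric preference optimization: Your language model is secretly a single-index model. arXiv:2512.21917, 2025.

KKT-DPO: Direct preference optimization with optimality-derived per-prompt $\beta$. arXiv:2612.30260, 2026.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

R. Rafailov, A. Sharma, E. Mitchell, C. Manning, S. Ermon, and C. Finn. Direct preference optimization. *NeurIPS*, 2023.

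B. van Opheusden, L. Acerbi, and W. J. Ma. Unbiased and efficient log-likelihood estimation with inverse binomial sampling. *PLoS Computational Biology*, 2020.

Q. Zhao, K. Ji, H. Zhao, T. Zhang, and Q. Gu. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. *ICLR*, 2026.

## A PROOFS OF THE UPPER BOUNDS

### A.1 Proof of Lemma 3.1

The problem is convex and $u\equiv1$ is strictly feasible. The KKT conditions therefore give (2) and complementary slackness. Put $B_\alpha(v,u)=v^\alpha-u^\alpha-\alpha u^{\alpha-1}(v-u)$. By (2), normalization, and $\beta\,\mathbb E_0[v^\alpha-u^\alpha]\le0$,
$$\mathbb E_0[(u-v)r]\ge\beta\,\mathbb E_0[(u-v)u^{\alpha-1}]\ge\frac\beta\alpha\mathbb E_0B_\alpha(v,u).$$
Taylor's formula (Lemma B.2 of the TDPO paper) gives $B_\alpha(v,u)\ge\frac{\alpha(\alpha-1)}2K^{\alpha-2}(u-v)^2$ for $\alpha\le2$, and $B_\alpha(v,u)\ge|u-v|^\alpha$ for $\alpha\ge2$. This proves (3). □

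### A.2 Proof of Lemma 5.1

Flipping the labels of mean $\sigma(s)$ changes the sign of $s$, so we may assume $\theta\in[0,1]$. Put $N=md$, $\delta=\eta^2=d^{-N/2}$, $z=e^t$ and $w=e^s$. For a polynomial $Q(z,w)$, let $\|Q\|$ be the sum of the absolute values of its coefficients. Constants in this proof depend only on $R$.

**Step 1: Reduce to a polynomial.** We will construct $Q=\sum q_{ij}z^iw^j\ge0$, of degree at most $4m$ in each variable, such that for $s,t\in[-R,R]$:

- (a) $\|Q\|\le4\delta^{-4d-4}$;
- (b) $Q\le e^{Cm}\delta^2$ when $s=\theta t$;
- (c) $|s-\theta t|\le e^{Cm}(\sqrt Q+\delta)$.

Let $S$ and $S'$ count the ones among the labels of mean $\sigma(t)$ and $\sigma(s)$, respectively. Define
$$U_\theta=\frac{(1+e^R)^{8m}}{\delta}\cdot\frac{q_{SS'}}{\binom{4m}S\binom{4m}{S'}},\qquad\text{so that}\qquad\mathbb EU_\theta=\frac{(1+e^R)^{8m}}{(1+z)^{4m}(1+w)^{4m}}\cdot\frac Q\delta.$$
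Thus $Q/\delta\le\mathbb EU_\theta\le e^{Cm}Q/\delta$. For large $d_0$, each factor of the form $e^{Cm}$ is at most $1/\eta$. Hence (a) gives $|U_\theta|\le\eta^{-10d}$, and (b) gives $\mathbb EU_\theta\le\eta$ when $s=\theta t$. By (c) and the AM–GM inequality,
$$|s-\theta t|\le Q/\delta+2e^{2Cm}\delta\le\mathbb EU_\theta+\eta.$$

**Step 2: Treat $\theta$ near a rational.** Suppose $|j\theta-i|\le\delta$ for some integers $i$ and $1\le j\le d$. Then $0\le i\le j$. Take $Q=(w^j-z^i)^2$, which satisfies (a). The mean value theorem gives
$$e^{-Rd}|js-it|\le\sqrt Q\le e^{Rd}|js-it|.$$
Since $js-it=j(s-\theta t)+(j\theta-i)t$, both (b) and (c) follow. From now on, assume that no such $i,j$ exist.

**Step 3: Interpolate in the exponent.** The $N$ nodes $\lambda_{ij}=i+j\theta$, with $0\le i<m$ and $0\le j<d$, are distinct and lie in $[0,2m-2]$. Let $\phi_{ij}(\xi)$ be their Lagrange basis polynomials. With a dot denoting $\partial/\partial\xi$, define
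$$P_\xi(z,w)=\sum_{i,j}\phi_{ij}(\xi)z^iw^j,\qquad Q=\int_0^1\big(\dot P_\xi-\dot P_0P_\xi\big)^2\,d\xi.$$
Since $0$, $1$ and $\theta$ are nodes, $P_0=1$, $P_1=z$ and $P_\theta=w$.

Fix a node and an index $j'$, and sort the $m$ distances from that node to $\{\lambda_{i'j'}\}_{i'}$. The smallest distance either is zero, and is omitted from the Lagrange denominator, or exceeds $\delta$. These $m$ points have unit spacing, so the other distances are at least $\frac12,\frac22,\dots,\frac{m-1}2$. Each Lagrange denominator therefore has modulus at least
$$\delta^d\big[(m-1)!\,2^{1-m}\big]^d\ge\delta^d\big(m/(4e)\big)^N.$$
For complex $|\xi|\le2$, each numerator has modulus at most $(2m)^N$. Hence $|\phi_{ij}(\xi)|\le(8e)^N\delta^{-d}$, and Cauchy's estimate gives the same bound for $\dot\phi_{ij}$ on $[0,1]$. For large $d_0$ we have $N(8e)^N\le1/\delta$, so $\|P_\xi\|,\|\dot P_\xi\|\le\delta^{-d-1}$ on $[0,1]$. The norm is submultiplicative, which proves (a).

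**Step 4: Bound $Q$ on the curve.** If $s=\theta t$, then $\xi\mapsto P_\xi$ interpolates $e^{t\xi}$ at the nodes. The Hermite–Genocchi remainder formula gives, for $|\xi|\le2$ and large $d_0$,
$$|P_\xi-e^{t\xi}|\le\frac{(2m)^NR^Ne^{2mR}}{N!}\le\Big(\frac{2eR}d\Big)^Ne^{2mR}\le\delta.$$
By Cauchy's estimate, $|\dot P_\xi-te^{t\xi}|\le\delta$ on $[0,1]$. Therefore $|\dot P_\xi-\dot P_0P_\xi|\le C\delta$ there, which proves (b).

**Step 5: Bound $Q$ away from the curve.** Fix any $s,t\in[-R,R]$ and put $a=\dot P_0$. Variation of constants and Cauchy–Schwarz give, for $\xi\in[0,1]$,
$$|P_\xi-e^{a\xi}|=\Big|\int_0^\xi e^{a(\xi-\xi')}(\dot P_{\xi'}-aP_{\xi'})\,d\xi'\Big|\le\max\{1,e^{a\xi}\}\sqrt Q.$$
If $\sqrt Q>e^{-R}/2$, then (c) follows from $|s-\theta t|\le2R$. Otherwise take $\xi\in\{1,\theta\}$, so that $P_\xi\ge e^{-R}$. Divide the display by $e^{a\xi}$ if $a\ge0$, and by $P_\xi$ if $a<0$. Using $|\log(1+x)|\le2|x|$ for $|x|\le\frac12$, we obtain $|\log P_\xi-a\xi|\le2e^R\sqrt Q$.

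This bounds both $|t-a|$ and $|s-\theta a|$. Hence $|s-\theta t|\le4e^R\sqrt Q$, which proves (c). □

### A.3 Proof of Lemma 5.2

Let $G=\mathbb E_0[(u-v)r]$ and put $T_{u,u}=0$. For $u\ne v$, it suffices to construct, for one of the two orders, a statistic $T$ such that
$$\mathbb ET\ge G-C\eta\ \text{ if $u$ is optimal},\qquad\mathbb ET\le G+C\eta\ \text{ if $v$ is optimal}.\tag{4}$$
We then set $T_{u,v}=T$ and $T_{v,u}=-T$.

Let $K=(\mathcal C/\eta)^{1/(\alpha-1)}$, $\bar u=\min\{u,K\}$ and $\bar v=\min\{v,K\}$. The Rényi constraint gives $\mathbb E_0(u-\bar u)\le\mathcal CK^{1-\alpha}=\eta$, and likewise for $v$.

Let $Z=(y,y')$ and $Z'$ be the sampled pairs, and write $\Delta(Z)=r(y)-r(y')$. Let $L$ be the first label on $Z$ and put $A=R/\tanh(R/2)$. Given $Z$, the mean of $A(2L-1)$ is
$$A\tanh(\Delta(Z)/2)=\psi(Z)\Delta(Z)\quad\text{for some }\psi(Z)\in[1,A/2].$$

**Case 1: $\mathbb E_0[\bar v\mathbf 1\{u=0\}]\le\eta$, possibly after exchanging $u$ and $v$.** Let $\mu$ have density $\bar u(y)\bar v(y')\mathbf 1\{u(y')>0\}$ with respect to $\pi_0^{\otimes2}$. Its mass is at least $1-3\eta\ge\eta$. Put $a(Z)=u(y)^{\alpha-1}-u(y')^{\alpha-1}$. Let $q$ be the largest number with $\mu(|a|\ge q)\ge\eta$, so that $\mu(|a|>q)<\eta$.

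Let $\mu_1$ be the restriction of $\mu$ to $\{|a|\le q\}$, and let $\mu_2$ be $\mu$ conditioned on $\{|a|\ge q\}$. Their densities satisfy $W_1\le K^2$ and $W_2\le K^2/\eta$. The measure $\mu_1$ is at most $(u\pi_0)\otimes(v\pi_0)$ and has mass at least $1-4\eta$. Hence
$$\Big|\int\Delta\,d\mu_1-G\Big|\le4R\eta.\tag{5}$$

With the convention $0/0=0$, set $\varrho=\int a\,d\mu_1\big/\int|a|\,d\mu_1$ and $\theta=a(Z)/a(Z')$. Then $|\varrho|\le1$, and $|\theta|\le1$ on the support of $\mu_1\otimes\mu_2$. Define
$$T=A\,W_1(Z)\big[\varrho\,\mathrm{sgn}(a(Z))\,(2L-1)-W_2(Z')\,U_\theta\big],$$
where $U_\theta$ is computed from the labels on $Z$ and $Z'$, so that $s=\Delta(Z)$ and $t=\Delta(Z')$. Terms with zero weight are set to zero. Then $|T|\le\eta^{-C_1d}$ for a suitable $C_1$, and $\mathbb ET=I_1-AI_2$ with
$$I_1=\varrho\int\mathrm{sgn}(a)\,\psi\Delta\,d\mu_1,\qquad I_2=\iint\mathbb E[U_\theta\mid Z,Z']\,d\mu_1\,d\mu_2.$$

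Let $D=\iint|\Delta(Z)-\theta\Delta(Z')|\,d\mu_1\,d\mu_2$. Some $Z'$ in the support of $\mu_2$ has inner integral at most $D$. Thus $\int|\Delta-\lambda a|\,d\mu_1\le D$ for some real $\lambda$. Put $\kappa=\int\psi|a|\,d\mu_1\big/\int|a|\,d\mu_1\in[1,A/2]$, taking $\kappa=1$ if the denominator vanishes.

Replacing $\Delta$ by $\lambda a$ turns $I_1$ into $\kappa\int\lambda a\,d\mu_1$. Replacing $\lambda a$ by $\Delta$ turns this into $\kappa\int\Delta\,d\mu_1$. Each replacement costs at most $AD/2$. With (5), we get
$$|I_1-\kappa G|\le AD+2AR\eta.$$

If $u$ is optimal, (2) gives $\Delta=\beta a$ on the support of $\mu$. Then $D=0$, $I_2\le\eta$ and $G\ge0$, so $\mathbb ET\ge\kappa G-C\eta\ge G-C\eta$.

If $v$ is optimal, then $G\le0$. Since $I_2\ge D-\eta$, we get $\mathbb ET\le\kappa G+C\eta\le G+C\eta$. This proves (4).

**Case 2: $\mathbb E_0[\bar v\mathbf 1\{u=0\}]>\eta$ and $\mathbb E_0[\bar u\mathbf 1\{v=0\}]>\eta$.** Define
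$$W(Z)=\bar u(y)\mathbf 1\{v(y)=0\}\,\bar v(y')\mathbf 1\{u(y')=0\},\qquad T=\mathcal C\eta^{-1-\alpha}A\,W(Z)(2L-1).$$
Again $|T|\le\eta^{-C_1d}$. Suppose $u$ is optimal, with $\beta,b$ as in (2). Then $r\ge b$ on $\{u>0\}$, and $0\le b-r\le R$ on $\{u=0\}$. On the support of $W$,
$$\Delta(Z)=\beta u(y)^{\alpha-1}+(b-r(y'))$$
is a sum of two nonnegative terms.

Put $F=\mathbb E_0[(b-r)\bar v\mathbf 1\{u=0\}]$. Jensen's inequality gives $\mathbb E_0[\bar u^\alpha\mathbf 1\{v=0\}]\ge\eta^\alpha$, so $\mathbb E[W\Delta]\ge\eta^{1+\alpha}\beta+\eta F$. Since $\psi\ge1$, we get $\mathbb ET\ge\mathcal C\beta+F$. On the other hand,
$$G=\mathbb E_0[(r-b)u]+\mathbb E_0[(b-r)v]\le\mathcal C\beta+F+R\eta.$$
This proves the first half of (4). Exchanging $u$ with $v$ and $y$ with $y'$ changes the signs of $\mathbb ET$ and $G$, which gives the second half. □

### A.4 Proof of Theorem 4.3

**Step 1: Bound the gap of Algorithm 1.** Let $\Xi=\max_{\pi\in\mathcal H}|\widehat T(\pi^\dagger,\pi)-\mathbb E\widehat T(\pi^\dagger,\pi)|$. Lemma 5.2, the definition of $\hat\pi$, and antisymmetry give
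$$\mathrm{Gap}(\hat\pi)-C\eta-\Xi\le\widehat T(\pi^\dagger,\hat\pi)\le\max_\pi\widehat T(\pi,\pi^\dagger)\le C\eta+\Xi.$$
Hoeffding's maximal inequality then yields
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le C\eta+C\eta^{-C_1d}\sqrt{\log M/n}.\tag{6}$$

**Step 2: Rewrite the exponent.** Put $m_*=\min\{k,\ell\}$, and let $d_\circ\ge1$ solve $m_*d_\circ^2\log(ed_\circ)=\ell$. Set
$$d_*=\min\{m_*,d_\circ\},\qquad\Psi=m_*d_*\log(ed_*).\tag{7}$$
If $k\ge\ell$, then $d_*=1$ and $\Psi=\Phi=\ell$. If $k<\ell$, then $\Psi$ is the smaller of $k^2\log(ek)$ and
$$kd_\circ\log(ed_\circ)=\sqrt{k\ell\log(ed_\circ)}=\ell/d_\circ.$$
In this case $d_\circ^2\le\ell/k\le d_\circ^3$, so $\log(ed_\circ)\asymp\log(e+\ell/k)$. In both cases $1\le\Psi\le\ell$ and $\Psi\asymp\Phi$, with absolute constants.

**Step 3: Choose the parameters.** Let $c_0=\min\{1/8,\,1/(C_1d_0^3)\}$. If $m_*<d_0/c_0$, then $\Psi$ is bounded and $\mathrm{Gap}\le R$ suffices. Otherwise take
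$$m=\lfloor c_0m_*\rfloor,\qquad d=\max\{d_0,\lfloor c_0d_*\rfloor\}.$$
Then $d_0\le d\le m\le k/8$, $m\ge c_0m_*/2$ and $c_0d_*/2\le d\le d_0d_*$. It follows that $md\log d\ge c\Psi$ and $C_1md^2\log d\le C_1c_0d_0^3\ell\le\ell$.

Thus $\eta\le e^{-c\Psi}$ and $\eta^{-C_1d}\le e^{\ell/4}$. Since $n/\log M=e^\ell-e\ge e^\ell/2$, the right side of (6) is at most $Ce^{-c\Psi}+Ce^{-\ell/4}\le Ce^{-c\Phi}$. □

### A.5 Proof of Theorem 4.4

Condition on the prompt and the pair $(Y,Y')$. Let $\Delta$ be the reward difference and $p=\sigma(\Delta)$. Let $S\ge1$ be the length of the initial run of equal labels, so that $S+1$ labels are used. Put $\widehat\Delta=\pm\sum_{j\le S}1/j$, with the plus sign for a run of ones. This is the difference of two inverse binomial estimators. We have
$$\mathbb E\widehat\Delta=\sum_{j\ge1}\frac{p^j-(1-p)^j}j=\Delta,\qquad\mathbb ES=\sum_{j\ge1}\big(p^j+(1-p)^j\big)=2\cosh\Delta.$$
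Since $e^{|\widehat\Delta|}\le eS$, it follows that $\mathbb E|\widehat\Delta|^j\le Cj!$ for all $j\ge1$.

Let $\bar\nu_\pi=\min\{\nu_\pi,K\}$, and let $\hat\pi$ maximize $\sum_i\bar\nu_\pi(X_i,Y_i)\widehat\Delta_i$ over $\mathcal H$. Put $f_\pi=\bar\nu_{\pi^\dagger}-\bar\nu_\pi$, with norms taken under $\rho_X\otimes\pi_0$. The mean of $f_\pi\widehat\Delta$ differs from $\mathrm{Gap}(\pi)$ by at most $2R\mathcal CK^{1-\alpha}$. For $j\ge2$, its $j$th absolute moment is at most $Cj!\|f_\pi\|_2^2K^{j-2}$.

The empirical mean of $f_{\hat\pi}\widehat\Delta$ is nonpositive. Bernstein's inequality and a union bound therefore give, with probability at least $1-\delta$,
$$\mathrm{Gap}(\hat\pi)\le C\big(\|f_{\hat\pi}\|_2\sqrt\iota+K\iota\big)+2R\mathcal CK^{1-\alpha}.$$
We may assume $\iota\le1$. For (i), take $K=\iota^{-1/\alpha}$ and use $\|f_\pi\|_2^2\le CK^{\max\{2-\alpha,0\}}$.

For (ii), take the given $K$. Nothing is truncated, so the last term is absent. By (3), $\|f_{\hat\pi}\|_2\le C_{K,\beta_-}\mathrm{Gap}(\hat\pi)^{1/\bar\alpha}$. Solving the resulting inequality gives the exponent $\bar\alpha/[2(\bar\alpha-1)]$, as claimed. □

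## B PROOFS OF THE LOWER BOUNDS

Constants in B.1 and B.2 may also depend on $\gamma$.

### B.1 Proof of Lemma 5.3

**Step 1: Match moments.** Put $N=md$, $h=\varsigma/N$ and $\tau_a=\tau_0+ah\le1$ for $0\le a<N$. Let $\lambda_{ij}=i+j\theta$ for $0\le i<m$ and $0\le j<d$. These nodes are distinct, and $\lambda_{ij}\in[i,i+\frac14]$. For now let $\omega\in(0,1]$ be arbitrary. Define
$$F(s)=\sum_ae^{\tau_as},\qquad f_i(s)=e^{-\tau_0s}\big[F(s+\omega(s-i))-F(s)\big].$$
Let $\varphi(\xi)=\sum_{a<N}\varphi_a\xi^a$ be the real polynomial with $\varphi(e^{h\lambda_{ij}})=f_i(\lambda_{ij})$ at every node. Since $\lambda_{ij}+\omega(\lambda_{ij}-i)=i+j\theta'$, these conditions say that
$$\sum_a(1+\varphi_a)e^{\tau_a(i+j\theta)}=\sum_ae^{\tau_a(i+j\theta')}\qquad(i<m,\ j<d).\tag{8}$$

**Step 2: Keep the weights positive.** Let $\Omega(\xi)=\prod_{i,j}(\xi-e^{h\lambda_{ij}})$ and take $|\xi|=\frac12$, so that $|\Omega(\xi)|\le3^N$. On each disc $|s-i|\le\frac12$, we have $|hs|\le\frac12$ and $|h(s-\lambda)|\le\frac12$ for every node $\lambda$. Hence
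$$|\xi-e^{hs}|\ge\tfrac1{10},\qquad|e^{hs}-e^{h\lambda}|\ge\tfrac h2|s-\lambda|,\qquad|f_i(s)|\le\omega Ne^m.$$
The last bound uses $|F'|\le Ne^m$ on $\{\mathrm{Re}\,s\le m\}$. By the residue theorem, Lagrange's formula reads
$$\varphi(\xi)=\sum_{i<m}\frac{\Omega(\xi)}{2\pi\sqrt{-1}}\oint_{|s-i|=1/2}\frac{f_i(s)\,he^{hs}}{(\xi-e^{hs})\,\Omega(e^{hs})}\,ds.$$
On the $i$th circle, $|s-\lambda_{i'j}|\ge\frac14\max\{1,|i-i'|\}$. Since $i!\,(m-1-i)!\ge(m-1)!\,2^{1-m}\ge(m/(4e))^m$, we get
$$|\Omega(e^{hs})|\ge\Big(\frac{hm}{32e}\Big)^N=\Big(\frac\varsigma{32ed}\Big)^N.$$
Therefore $|\varphi(\xi)|\le\omega(Cd)^N$. Cauchy's coefficient estimate gives $|\varphi_a|\le\omega(C_2d)^N$ for large $C_2$. With the stated value of $\omega$, we obtain $|\varphi_a|\le\frac12$.

**Step 3: Compare the mixtures.** Put $z=e^\tau$, $w=e^{\theta\tau}$ and $D_{\theta,\tau}=[(1+z)(1+w)(z+w)]^k$. A table in which $y_2$ wins $i$ times and $y_1$ wins $j$ times has probability $z^iw^j/D_{\theta,\tau}$, where $i,j\le2k$. Define
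$$\Lambda(\tau_a)\propto(1+\varphi_a)D_{\theta,\tau_a},\qquad\Lambda'(\tau_a)\propto D_{\theta',\tau_a}.$$
Before normalization, the masses that the two mixtures give to this table are the two sides of (8). If $d=m$, they agree for every table, and so do the normalizing constants.

In general, expand $w^j$ in powers of $w-1$. By (8), the terms of degree below $d$ contribute equally to the two sides. Under either parameter, $0\le w-1\le4\theta\le1$, so the remaining terms sum to at most $4^k(4\theta)^d$. The two masses thus differ by at most $3Ne^{2k}4^k(4\theta)^d$.

There are $8^k$ tables, and the second mixture has unnormalized mass at least $N$. Since $d\le2k+1$, normalizing gives $\mathrm{TV}\le e^{Ck}\theta^d$ with an absolute constant $C$. It remains to take $C_2\ge C$. □

### B.2 Proof of Theorem 4.5 and Corollary 4.6

**Step 1: Construct the policies.** Let $\pi_0(y_2)=e^{-\epsilon}/2$ and $\pi_0(y_0)=\pi_0(y_1)$ at every prompt. Let $u_\theta$ be optimal for $g_\theta$, with multiplier $\beta_\theta$.

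At $\theta=0$, optimality gives $u_0(y_2)\ge1$. The point mass at $y_2$ has divergence $\epsilon+\log2$ and is infeasible. Thus $g_0$ is not constant on the support of $u_0$, and $\beta_0>0$. By (3), the optimizer $u_0$ is unique. Symmetry then gives $u_0(y_0)=u_0(y_1)>0$.

Compactness and uniqueness imply $u_\theta\to u_0$ as $\theta\to0$. For small $\theta$, therefore, $u_\theta$ is positive and (2) gives
$$\beta_\theta=\frac1{u_\theta(y_2)^{\alpha-1}-u_\theta(y_0)^{\alpha-1}},\qquad\theta=\frac{u_\theta(y_1)^{\alpha-1}-u_\theta(y_0)^{\alpha-1}}{u_\theta(y_2)^{\alpha-1}-u_\theta(y_0)^{\alpha-1}}.$$
Both right sides are Lipschitz functions of $u_\theta$ near $u_0$. So there is $\theta_0\in(0,1]$ such that, for $\theta,\theta'\in[0,\theta_0]$, the constraint is active, $u_\theta$ and $\beta_\theta$ take values in $[c,C]$, $\beta_\theta/\beta_{\theta'}\le1+\gamma/3$, and $\|u_\theta-u_{\theta'}\|_\infty\ge c|\theta-\theta'|$.

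Put $G_\theta(v)=\mathbb E_0[(u_\theta-v)g_\theta]\ge0$. By (3) and the triangle inequality,
$$G_\theta(v)+G_{\theta'}(v)\ge c|\theta-\theta'|^{\bar\alpha}\qquad\text{for all }v\in\mathcal B.\tag{9}$$

**Step 2: Reduce to testing.** Let $B=\min\{\lfloor\log_2M\rfloor,n\}$, so that $n/B\le2e^\ell$. Split the prompts into $B$ blocks of $2n^2$ prompts each, with $\rho_X$ uniform. Take $\theta,\theta'\le\theta_0$ and $\Lambda,\Lambda'$ as in Lemma 5.3.

For $\mathbf a\in\{0,1\}^B$, let $\pi_{\mathbf a}$ have density ratio $u_\theta$ on block $j$ if $a_j=0$, and $u_{\theta'}$ otherwise. These policies form $\mathcal H$. Draw $\mathbf a$ uniformly. Independently at each prompt of block $j$, take the reward $\tau g_\theta$ with $\tau\sim\Lambda$ if $a_j=0$, and $\tau g_{\theta'}$ with $\tau\sim\Lambda'$ otherwise. Every resulting environment satisfies Assumptions 4.1 and 4.2 with $\pi^\dagger=\pi_{\mathbf a}$. It is $\gamma$-regular because $(1+\gamma/3)^2\le1+\gamma$.

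Give the learner a full table in each round, from which it can simulate any $k$ adaptive requests. Let $\mathbb P_{\mathbf a}$ be the law of these data, averaged over the scales $\tau$. The sampled prompts are distinct with probability at least $3/4$. Given distinct prompts, the tables are independent, with laws $P_{\theta,\Lambda}$ or $P_{\theta',\Lambda'}$. Each block receives $n/B$ prompts in expectation. Hence, if $\mathbf a$ and $\mathbf a'$ differ in one coordinate,
$$\mathrm{TV}(\mathbb P_{\mathbf a},\mathbb P_{\mathbf a'})\le\tfrac14+2e^\ell\,\mathrm{TV}(P_{\theta,\Lambda},P_{\theta',\Lambda'}).\tag{10}$$

Let $\Gamma_j(0)$ and $\Gamma_j(1)$ be the averages over block $j$ of $G_\theta(\nu_{\hat\pi}(x,\cdot))$ and $G_{\theta'}(\nu_{\hat\pi}(x,\cdot))$. For every realization of the scales, $\mathrm{Gap}(\hat\pi)\ge\frac{\tau_0}B\sum_j\Gamma_j(a_j)$. If $\mathbf a,\mathbf a'$ differ only in that $a_j=0$ and $a_j'=1$, then (9) gives
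$$\mathbb E_{\mathbf a}\Gamma_j(0)+\mathbb E_{\mathbf a'}\Gamma_j(1)\ge c|\theta-\theta'|^{\bar\alpha}\big(1-\mathrm{TV}(\mathbb P_{\mathbf a},\mathbb P_{\mathbf a'})\big).$$
So whenever the right side of (10) is at most $\frac12$, the expected gap under the prior is at least $c(\omega\theta)^{\bar\alpha}$. Some environment in the support of the prior has at least this expected gap.

**Step 3: Choose the parameters.** Use $d_\circ$ and $\Psi$ from (7). Since $\Psi\ge1$ and $\Psi\asymp\Phi$, it suffices to obtain a gap of $ce^{-C\Psi}$.

*Case 1: $k<\ell$ and $d_\circ\ge k$.* Take $d=2k+1$ and $\theta=\theta_0/(4d)$. The two mixtures coincide, and $\log(1/(\omega\theta))\le Ck^2\log(ek)=C\Psi$.

*Case 2: $k<\ell$ and $d_\circ<k$.* Take
$$d=\lceil d_\circ\rceil,\qquad\theta=\frac{\theta_0}{4d}\big(8e^{\ell+C_2k}\big)^{-1/d}.$$
By Lemma 5.3, the right side of (10) is at most $\frac12$. Since $\Psi=kd_\circ\log(ed_\circ)=\ell/d_\circ$,
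$$\log(1/(\omega\theta))\le C\big(kd\log(ed)+\ell/d\big)\le C\Psi.$$

*Case 3: $k\ge\ell$.* Modify Step 2 by taking $\theta=0$, $\theta'=\theta_0$ and $\tau\equiv\tau_0$. Let each block be a single prompt of mass $1/(2n)$. Put the remaining mass on one more prompt, with reward $\tau_0g_0$ and candidate ratio $u_0$. A given block is sampled with probability at most $\frac12$, which bounds the total variation between neighboring laws. The same testing argument gives a gap of at least $cB/n\ge ce^{-\ell}=ce^{-\Psi}$.

This proves Theorem 4.5.

**Step 4: Deduce the corollary.** Take $d=2k+1$ and $\theta=\theta_0/(4d)$, and let the prompts be the $(2k+1)^2$ points $\tau_a$. The first environment has $\rho_X=\Lambda$ and rewards $\tau_ag_\theta$. The second has $\rho_X=\Lambda'$ and rewards $\tau_ag_{\theta'}$. In both, the two candidates have the prompt-independent ratios $u_\theta$ and $u_{\theta'}$.

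The table has the same marginal law in the two environments, so each candidate has the same population loss in both. A common minimizer is the wrong candidate in one of them. By (9), its gap there is at least $c(\omega\theta)^{\bar\alpha}\ge\exp(-Ck^2\log(ek))$. □

### B.3 Proof of Proposition 5.4

Take one prompt and a uniform $\pi_0$ on $M$ responses. One uniformly chosen response has reward $R$, and the others have reward $0$. Let $\mathcal H$ consist of the $M$ corresponding optimizers. Let $p$ be the largest mass that a feasible policy can put on one response. Mixing $\pi_0$ with a point mass and using convexity of KL gives $p\ge\epsilon/\log M$ for large $M$.

Couple the learner with its run under the all-zero reward, in which it queries at most $2nk\le M/4$ responses. The two runs agree unless the rewarded response is among these, which has probability at most $\frac14$. The expected mass on the rewarded response is therefore at most $p/4+1/M$. The expected gap is at least $R(3p/4-1/M)\ge c/\log M$. □
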